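# A Sharp Decay Exponent for Uniqueness of the Volumetric Controllability Score at Some Truncation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinite-dimensional systems, the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) are defined through the $n$ largest eigenvalues of the controllability Gramian. We ask whether the order $n$ can always be chosen so that the score is unique. We consider exponentially stable systems with finitely many nodes and a Gramian of infinite rank. If the $k$-th Gramian eigenvalue is $O(\exp(-ck^\beta))$ with $\beta>1/3$, then VCS is unique for infinitely many $n$. This decay condition holds whenever the semigroup is analytic. The exponent is optimal: we construct a four-node system with $\beta=1/3$ whose VCS is nonunique for every $n$. For AECS, even geometric decay is insufficient. We give a four-node system with a bounded generator whose AECS is nonunique for every $n$.

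**Key words.** controllability score, uniqueness, Gramian eigenvalues, infinite-dimensional system

## 1. Introduction

### 1.1. Background

Controllability scores rank the nodes of a dynamical system by the input weights that optimize a spectral function of its Gramian. The ranking is unambiguous when the optimizer is unique. Sato and Terasaki [9] introduced VCS and AECS and proved uniqueness for stable finite-dimensional systems. Without stability, uniqueness holds for almost every time horizon [8], but it can fail at exceptional horizons [9] and in the infinite-horizon limit [10].

Nakabe and Sato [6] defined both scores on Hilbert spaces by retaining the $n$ largest Gramian eigenvalues, where $n$ is left to the user. Their uniqueness theorem [6, Theorem 3.17] requires finitely many nodes, commuting nodal Gramians, and total rank $n$. Thus it applies only when truncation discards nothing. They observed that truncation turns the objective into a minimum of convex functions, and left uniqueness under weaker assumptions as an open problem. Inoue and Sato [4] later obtained convex problems by fixing finitely many target outputs. Their problems are different, because the retained subspace does not depend on the weights.

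Failure at a particular order is easy to arrange (Example 2.2), and it can be harmless, since one may choose another order. The question that limits the definition in [6] is whether a suitable order exists at all.

### 1.2. Contribution

We answer this question in terms of eigenvalue decay. Throughout, the system is exponentially stable, has finitely many nodes, and has a Gramian of infinite rank.

1. If the eigenvalues are $O(\exp(-ck^\beta))$ with $\beta>1/3$, then VCS is unique at infinitely many orders (Theorem 3.3). Such orders are selected by a spectral cutoff, and the successful cutoffs have logarithmic density one. No commutativity is needed, and analytic semigroups are covered (Corollary 3.4).
2. For $\beta=1/3$, there is a four-node system whose VCS is nonunique at every order (Theorem 4.1).
3. There is a four-node system with a bounded generator and geometric eigenvalue decay whose AECS is nonunique at every order (Theorem 4.5).

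The first proof adapts two familiar ideas. One is the use of the log-determinant of an increasing matrix as a potential, as in online optimization [3]. The other is the exclusion of resonant parameters scale by scale, as in localization theory [1].

### 1.3. Outline

Section 2 recalls the scores. Section 3 proves the uniqueness theorem, and Section 4 constructs the two examples. Section 5 lists remaining questions. Appendix A realizes the model used in the first example as a control system.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal H$ be a separable real Hilbert space. We write $\preceq$ for the order of self-adjoint operators, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $zz^*$ for the operator $\langle\cdot,z\rangle z$. For compact $W\succeq0$, $\mu_k(W)$ is its $k$-th largest eigenvalue. We set $\log^+x=\max(\log x,0)$. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $cb\le a\le Cb$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. We use the min-max principle and standard facts on trace-class operators from [5].

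### 2.2. Controllability scores of order $n$

Let $A$ generate a strongly continuous semigroup on $\mathcal H$, and let the nodes $e_1,\dots,e_m$ be orthonormal. For $v\in\mathbb R^m$, put
$$
W_i=\int_0^\infty (e^{tA}e_i)(e^{tA}e_i)^*\,dt,\qquad W(v)=\sum_{i=1}^m v_iW_i,\qquad \overline W=\sum_{i=1}^mW_i .
$$

**Assumption 2.1.** The semigroup is exponentially stable, and $\overline W$ has infinite rank.

The $W_i$ are then positive semidefinite and of trace class. Let $\Delta\subset\mathbb R^m$ be the probability simplex, and write $\mu_k(p)=\mu_k(W(p))$. Following [6], a VCS and an AECS *of order $n$* are solutions of
$$
\underset{p\in\Delta}{\text{maximize}}\quad F_n(p)=\sum_{k=1}^n\log\mu_k(p),
\qquad\qquad
\underset{p\in\Delta}{\text{minimize}}\quad g_n(p)=\sum_{k=1}^n\frac1{\mu_k(p)},
$$
respectively. Points with $\mu_n(p)=0$ are infeasible. Under Assumption 2.1, both scores exist at every order [6, Theorem 3.9].

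We use three elementary facts.

* **Independence.** If $W(v)=0$, then $v=0$, as in the proof of [6, Theorem 3.17]. Indeed, $t^{-1}(W(v)-e^{tA}W(v)e^{tA^*})\to\sum_i v_ie_ie_i^*$ as $t\downarrow0$.
* **Compression.** If $Z$ is the compression of $W(p)$ to an $n$-dimensional subspace, then $F_n(p)\ge\log\det Z$ and $g_n(p)\le\operatorname{tr}Z^{-1}$.
* **Symmetry.** If an orthogonal operator commutes with the semigroup and permutes the nodes, then $F_n$ and $g_n$ are invariant under that permutation. A unique score must therefore be fixed by it.

**Example 2.2.** Take two uncoupled copies of a one-node system satisfying Assumption 2.1. For $n=2k+1$, compression gives $F_n(p)\ge(k+1)\log p_1+k\log p_2+\text{const}$, with equality at $(1/2,1/2)$. That point is not optimal, so VCS is nonunique at every odd order. Hence fast decay does not imply uniqueness at all large orders.

## 3. Uniqueness of VCS

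### 3.1. Selecting the order by a cutoff

For $u\in\mathbb R$, define
$$
\Psi_u(p)=\sum_{k\ge1}\log^+\!\big(e^u\mu_k(p)\big)=\max_{n\ge0}\big(F_n(p)+nu\big),\qquad F_0=0.
$$

**Lemma 3.1.** *Let Assumption 2.1 hold. Suppose that $a$ is the only maximizer of $\Psi_u$ on $\Delta$, and that $W(a)$ has exactly $n\ge1$ eigenvalues greater than $e^{-u}$. Then $a$ is the only VCS of order $n$. Moreover, this eigenvalue count tends to infinity as $u\to\infty$.*

*Proof.* For $p\ne a$, we have $F_n(p)+nu\le\Psi_u(p)<\Psi_u(a)=F_n(a)+nu$. For each fixed $k$,
$$
ku+F_k(1/m,\dots,1/m)\le\Psi_u(a)\le n(u+\log\|\overline W\|).
$$
Thus $\liminf n\ge k$. ∎

**Assumption 3.2.** There is $\beta>1/3$ such that $\mu_k(\overline W)\le C\exp(-ck^\beta)$ for all $k$.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.2 hold. Let $\mathcal N$ be the set of $u$ for which $\Psi_u$ has more than one maximizer on $\Delta$. Then*
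$$
|\mathcal N\cap[0,U]|=O(U^{1-\kappa})\qquad(U\to\infty)
$$
*for some $\kappa>0$. In particular, VCS is unique at infinitely many orders.*

**Corollary 3.4.** *If Assumption 2.1 holds and the semigroup is analytic, then the conclusions of Theorem 3.3 hold.*

*Proof.* Assumption 3.2 holds with $\beta=1/2$. Estimates of this type are known [2, 7], and we recall a short argument.

The semigroup is bounded on a sector about the positive axis. For a large integer $r$, cover $[e^{-r},r]$ by $O(r)$ intervals $[t,(1+c)t]$, with $c$ small and fixed. On each interval, Cauchy's estimate shows that the degree-$r$ Taylor polynomial of $e^{tA}e_i$ has error $O(2^{-r})$.

Let $\Pi$ project onto the span of all these Taylor coefficients. Its rank is $O(r^2)$, and
$$
\operatorname{tr}\big((I-\Pi)\overline W(I-\Pi)\big)=\sum_i\int_0^\infty\|(I-\Pi)e^{tA}e_i\|^2dt\le Ce^{-cr}.
$$
The min-max principle gives the required decay. ∎

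The corollary applies to bounded generators and to self-adjoint generators. It also covers the Dirichlet heat equation with finitely many disjoint interval heaters, as in [6, Example 3.8].

The rest of this section proves Theorem 3.3.

### 3.2. Estimates at a fixed scale

Fix $\delta\le1/10$ with $1/\delta\in\mathbb N$ and $1/\beta\le3-11\delta$. We take $U$ sufficiently large, with all constants independent of $U$, and set
$$
M=U^4,\qquad \varepsilon=U^{-1+3\delta},\qquad \rho=U^{2-10\delta}.
$$
Here $\rho$ will bound the number of eigenvalues near the cutoff, and $\varepsilon$ will bound their share of the curvature of the objective. The condition $\beta>1/3$ is what allows $\rho\varepsilon^2\to0$.

By Assumption 3.2, there is $N=O(U^{1/\beta})$, $N\ge1$, such that for $u\le2U+1$,
$$
\operatorname{tr}\big(e^u\overline W(I+e^u\overline W)^{-1}\big)\le N,\qquad \#\{k:e^u\mu_k(\overline W)\ge1/5\}\le N. \tag{3.1}
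$$
To handle maximizers near the boundary of $\Delta$, define
$$
\mathcal A_u=\{a\in[0,2]^m:\overline W\preceq M(e^{-u}I+W(a))\}.
$$

**Lemma 3.5.** *If $u\in[U,2U]$ and $|u'-u|\le1$, every maximizer $a$ of $\Psi_{u'}$ on $\Delta$ belongs to $\mathcal A_u$.*

*Proof.* Put $\lambda=e^{-u'}$ and $\theta=1/(mN)$. The operator $W'=W(a)+\theta\overline W$ equals $(1+1/N)W(b)$ for some $b\in\Delta$. It has at most $N$ eigenvalues above $\lambda$. Hence
$$
\operatorname{tr}\log^+(W'/\lambda)\le\Psi_{u'}(b)+1\le\Psi_{u'}(a)+1 .
$$

For a unit vector $\varphi$, let $z=\sqrt\theta\,\overline W^{1/2}\varphi$. Then $W(a)+zz^*\preceq W'$. By interlacing, the intervals $(\mu_k(a),\mu_k(W(a)+zz^*))$ are disjoint. Let $\Omega$ be their union. The rank-one determinant formula gives
$$
\log\big(1+\langle(\lambda I+W(a))^{-1}z,z\rangle\big)=\int_\Omega\frac{ds}{\lambda+s}
\le\log2+\int_{\Omega\cap(\lambda,\infty)}\frac{ds}s\le\log2+1 .
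$$
Since $\varphi$ is arbitrary, $\theta\overline W\preceq5(\lambda I+W(a))$. Finally, $\lambda\le e^{1-u}$ and $5emN\le M$. ∎

For $a,b\in[0,2]^m$ and $v\in\mathbb R^m$, write
$$
X_a=(I+e^uW(a))^{-1},\qquad V=e^uW(v),
$$
$$
D_{a,b}[v]=\operatorname{tr}(X_aVX_bV),\qquad Q_{a,b}(v)=X_aVX_bVX_a .
$$
By independence, $D_{a,b}=D_{b,a}$ is a positive definite quadratic form on $\mathbb R^m$.

**Lemma 3.6.** *There are trace-class operators $B_u\succeq0$, $u\in[U,2U]$, with*
$$
\int_U^{2U}\operatorname{tr}B_u\,du\le C(\log U)^{2m+1}, \tag{3.2}
$$
*such that, for all $a,b\in\Delta\cap\mathcal A_u$, all $v$, and all bounded $R\succeq0$,*
$$
\operatorname{tr}(RQ_{a,b}(v))\le D_{a,b}[v]\,\big(U^\delta\operatorname{tr}(RB_u)+U^{-10}\|R\|\big). \tag{3.3}
$$

*Proof.* Let $\Lambda_{a,b}=\sum_jQ_{a,b}(v_j)$, where $v_1,\dots,v_m$ is an orthonormal basis for $D_{a,b}$. The sum does not depend on the basis, and Cauchy–Schwarz gives
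$$
Q_{a,b}(v)\preceq D_{a,b}[v]\,\Lambda_{a,b}. \tag{3.4}
$$
Define
$$
B_u=\iint_{\mathcal A_u\times\mathcal A_u}\Lambda_{a,b}\,d\nu(a)\,d\nu(b),\qquad d\nu(a)=\prod_{i=1}^m\frac{da_i}{a_i+1/M}.
$$

*Proof of (3.2).* Since $\partial_u(e^uX_a)=e^uX_a^2$,
$$
\operatorname{tr}\Lambda_{a,b}+\operatorname{tr}\Lambda_{b,a}=\partial_u\log\det D_{a,b}.
$$
For $u\ge0$, independence gives
$$
D_{a,b}[v]\ge(1+2\|\overline W\|)^{-2}\|W(v)\|_2^2\ge c|v|^2.
$$
For $a,b\in\mathcal A_u$, both $X_a$ and $X_b$ are at most $(M+1)(I+e^u\overline W)^{-1}$. Thus (3.1) gives $D_{a,b}[v]\le(M+1)^2N^2|v|^2$.

For fixed $a,b$, the set of $u\in[U,2U]$ with $a,b\in\mathcal A_u$ is an interval. Over it, $\log\det D_{a,b}$ increases by $O(\log U)$. Since $\nu([0,2]^m)=O((\log U)^m)$, Fubini's theorem proves (3.2).

*Proof of (3.3).* Put $h=U^{-\delta/(4m)}$. For $s,s'\in[0,h]^m$, let $a(s)_i=a_i+s_i(a_i+1/M)$, and define $b(s')$ likewise. These points lie in $\mathcal A_u$, and $D_{a(s),b(s')}[v]\le D_{a,b}[v]$. Set
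$$
\phi(s,s')=\operatorname{tr}\big(RQ_{a(s),b(s')}(v)\big)\ge0 .
$$
In these coordinates $d\nu=\prod_i ds_i/(1+s_i)$, so (3.4) gives
$$
\int_{[0,h]^{2m}}\phi\le CD_{a,b}[v]\operatorname{tr}(RB_u).
$$

For $X=X_{a(s)}$, we have $\partial_{s_i}X=-XY_iX$, where
$$
0\preceq Y_i=(a_i+1/M)e^uW_i\preceq2X^{-1}.
$$
Every derivative of $X$ of order $r$ therefore has the form $X^{1/2}ZX^{1/2}$ with $\|Z\|\le2^rr!$. The same holds for $X_{b(s')}$. Since $\|X\|\le1$ and $D_{a,b}[v]=\|X_a^{1/2}VX_b^{1/2}\|_2^2$, all derivatives of $\phi$ of order $r$ are bounded by $C_r\|R\|D_{a,b}[v]$.

Taylor's theorem and equivalence of norms on polynomials of degree less than $r$ now give
$$
\phi(0,0)\le C_r\Big(h^{-2m}\int_{[0,h]^{2m}}\phi+h^r\|R\|D_{a,b}[v]\Big).
$$
Here $h^{-2m}=U^{\delta/2}$. A sufficiently large fixed $r$ proves (3.3). ∎

Let $J_u=\{k:1/5\le e^u\mu_k(\overline W)\le6M\}$. For $a\in\Delta\cap\mathcal A_u$,
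$$
e^u\mu_k(a)\in[1/5,5]\quad\Longrightarrow\quad k\in J_u. \tag{3.5}
$$
Call $u\in[U,2U]$ *regular* if $\operatorname{tr}B_u\le U^{-1+\delta}$ and $\#J_u\le\rho$. We have $\int_U^{2U}\#J_u\,du\le N\log(30M)$. Together with (3.2) and Markov's inequality, this gives
$$
|\{u\in[U,2U]:u\text{ is not regular}\}|=O(U^{1-\delta/2}). \tag{3.6}
$$

### 3.3. Comparison of maximizers

Fix a regular $u$. For $\tau\in[1/3,2/3]$, call $(a,\tau)$ *optimal* if $a$ maximizes $\Psi_{u'}$ on $\Delta$, where
$$
u'=u+\log\frac\tau{1-\tau}.
$$
An eigenvalue of $W(a)$ exceeds $e^{-u'}$ exactly when the corresponding eigenvalue of $X_a$ is less than $\tau$.

With $P_w(\xi)=w/(\xi^2+w^2)$, we measure spectral concentration near the cutoff by
$$
H(a,\tau,w)=U^{1-\delta}\operatorname{tr}\big(P_w(X_a-\tau)B_u\big)+\frac1\rho\sum_{k\in J_u}P_w\Big(\frac1{1+e^u\mu_k(a)}-\tau\Big).
$$
As a function of $\tau$, this is the convolution of $P_w$ with a positive measure of mass at most $2$. Hence $H\le2/w$. The identity $P_w*P_{w'}=\pi P_{w+w'}$ gives
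$$
\int_{\tau-w}^{\tau+w}H(a,\tau',w')\,d\tau'\le4\pi wH(a,\tau,w)\qquad(0<w'\le w). \tag{3.7}
$$
We also have
$$
\|X_a-X_b\|\le w\quad\Longrightarrow\quad H(b,\tau,w)\le3H(a,\tau,w). \tag{3.8}
$$
For the trace term, invert the inequality $(X_a-\tau)^2+w^2\preceq3((X_b-\tau)^2+w^2)$. For the sum, use the same scalar inequality and the fact that ordered eigenvalues move by at most $w$.

**Lemma 3.7.** *Let $U^{-2+9\delta}/12\le w\le1/12$ and $1\le K\le24U^{\delta/2}$. Suppose that $(a,\tau)$ and $(b,\tau')$ are optimal, $|\tau-\tau'|\le w$, and $H(a,\tau,w)\le K$. Then*
$$
\|X_a-X_b\|\le U^{-\delta}w .
$$
*If also $5w\rho K<1$, then $a=b$.*

*Proof.* By Lemma 3.5, $a,b\in\mathcal A_u$. Take complete orthonormal eigenbases $(z_k)$ of $e^uW(a)$ and $(z_l')$ of $e^uW(b)$, with eigenvalues $x_k$ and $y_l$. Put
$$
\xi_k=\frac1{1+x_k},\qquad\eta_l=\frac1{1+y_l},\qquad\pi_{kl}=\langle z_k,z_l'\rangle^2 .
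$$
Each row and column of $(\pi_{kl})$ sums to one. With $v=b-a$, set
$$
D=D_{a,b}[v]=\sum_{k,l}\pi_{kl}(x_k-y_l)^2\xi_k\eta_l,\qquad
s_k=\|(X_a-X_b)z_k\|^2=\sum_l\pi_{kl}(\xi_k-\eta_l)^2 .
$$
The resolvent identity gives $(X_a-X_b)^2=X_aVX_b^2VX_a\preceq Q_{a,b}(v)$. Apply (3.3) with $R=I$, in both orders of $a,b$, and with $R=P_w(X_a-\tau)$. This yields
$$
\sum_{k,l}\pi_{kl}(x_k-y_l)^2\xi_k\eta_l(\xi_k+\eta_l)\le2\varepsilon D, \tag{3.9}
$$
$$
\sum_ks_k\le\varepsilon D,\qquad\sum_kP_w(\xi_k-\tau)s_k\le\varepsilon KD. \tag{3.10}
$$

*Step 1: optimality.* Call $k$ retained if $\xi_k<\tau$, and $l$ retained if $\eta_l<\tau'$. If $n$ indices $k$ are retained, then $a$ maximizes $F_n$. By compression, it also maximizes the log-determinant on the span of the retained $z_k$. Differentiating toward $b$, and arguing likewise at $b$, gives
$$
\sum_{k\text{ retained}}\sum_l\pi_{kl}\frac{y_l-x_k}{x_k}\le0,\qquad
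\sum_{l\text{ retained}}\sum_k\pi_{kl}\frac{x_k-y_l}{y_l}\le0 .
$$
Add these inequalities. A pair with both indices retained contributes $\pi_{kl}(x_k-y_l)^2/(x_ky_l)$, which is at least its contribution to $D$.

Call a pair *split* if exactly one index is retained. Its retained eigenvalue exceeds $1/2$ and the other is at most $2$. Its contribution therefore has modulus at most $9\pi_{kl}|\xi_k-\eta_l|$.

Any pair whose indices are not both retained has $\xi_k+\eta_l\ge1/3$. By (3.9), such pairs contribute at most $6\varepsilon D$ to $D$. For large $U$, it follows that
$$
D\le10\sum_{\text{split}}\pi_{kl}|\xi_k-\eta_l|. \tag{3.11}
$$

*Step 2: indices far from the cutoff.* A split pair satisfies $|\xi_k-\tau|\le|\xi_k-\eta_l|+w$. Call $k$ far if $|\xi_k-\tau|>2w$. Then $|\xi_k-\eta_l|\ge|\xi_k-\tau|/2$. By Cauchy–Schwarz and (3.10), the far indices contribute at most
$$
2\sum_{k\text{ far}}\frac{s_k}{|\xi_k-\tau|}\le2(\varepsilon D)^{1/2}\Big(\frac{2\varepsilon KD}w\Big)^{1/2}\le\frac D{20}
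$$
to the sum in (3.11). The last inequality holds because $\varepsilon\sqrt{K/w}=O(U^{-5\delta/4})$.

*Step 3: indices near the cutoff.* Let $q$ be the number of remaining indices $k$. For these, $x_k\in[1/5,5]$ and $P_w(\xi_k-\tau)\ge1/(5w)$. By (3.5), $q\le5w\rho K$. By (3.10), their contribution is at most
$$
\sum_{k\text{ near}}\sqrt{s_k}\le(5qw\varepsilon KD)^{1/2}.
$$

Substitution in (3.11) gives $D\le2000qw\varepsilon K$. Hence
$$
\|X_a-X_b\|\le\sqrt{\varepsilon D}\le100K\varepsilon\sqrt\rho\,w\le U^{-\delta}w .
$$
If $5w\rho K<1$, then $q=0$. Thus $D=0$ and $a=b$. ∎

### 3.4. Proof of Theorem 3.3

Set $\kappa=\delta^2/4$ and $j_*=2/\delta-9$. For $0\le j\le j_*$, let
$$
w_j=U^{-j\delta}/12,\qquad K_j=24U^{j\kappa}.
$$
These values lie in the ranges of Lemma 3.7. For a fixed regular $u$, define the closed sets
$$
T_j=\{\tau\in[1/3,2/3]:H(a,\tau,w_j)\le K_j\text{ for some optimal }(a,\tau)\}.
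$$
Since $H\le2/w$, we have $T_0=[1/3,2/3]$.

For $j<j_*$, partition $T_0$ into at most $1/w_j$ intervals of length at most $w_j$. Suppose that one of them contains $\tau\in T_j$, with witness $a$. For any $\tau'$ in this interval and any optimal $(b,\tau')$, Lemma 3.7 gives $\|X_a-X_b\|\le w_{j+1}$.

By (3.8), $\tau'\in T_{j+1}$ unless $H(a,\tau',w_{j+1})>K_{j+1}/3$. By (3.7), these exceptions have measure at most $12\pi w_jU^{-\kappa}$. Summing over the intervals gives
$$
|T_j\setminus T_{j+1}|\le12\pi U^{-\kappa}.
$$
Since $j_*$ is fixed, $|T_0\setminus T_{j_*}|=O(U^{-\kappa})$.

At the last scale, $5w_{j_*}\rho K_{j_*}\le10U^{-\delta/2}<1$. By Lemma 3.7, each $\tau\in T_{j_*}$ has exactly one maximizer. Therefore
$$
|\mathcal N\cap[u-\log2,u+\log2]|=O(U^{-\kappa})
$$
uniformly over regular $u$. Integrating over $u\in[U,2U]$ and using (3.6) gives $|\mathcal N\cap[U,2U]|=O(U^{1-\kappa})$. Dyadic summation and Lemma 3.1 complete the proof. ∎

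## 4. Systems with no unique score at any order

Both constructions use the rows $\chi^0,\dots,\chi^3$ of the Hadamard matrix
$$
\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.
$$

### 4.1. VCS at the critical exponent

**Theorem 4.1.** *There is a four-node system with a normal generator that satisfies Assumption 2.1 and*
$$
\mu_k(\overline W)\le C\exp(-ck^{1/3}),
$$
*whose VCS is nonunique at every order $n\ge1$.*

The system will be symmetric under $\sigma=(12)(34)$. For $|x|\le1/2$ and $|y|\le1$, put
$$
p(x,y)=\tfrac14\big((1+y)(1+x),\,(1+y)(1-x),\,(1-y)(1+x),\,(1-y)(1-x)\big).
$$
The fixed points of $\sigma$ in $\Delta$ are exactly the points $p(0,y)$. We make the best value of $y$ move back and forth as $n$ increases. This motion keeps a symmetric pair of eigenvalues at the truncation boundary, so that taking $x\ne0$ is always better.

We first build a diagonal model. A *profile* is a positive affine function on $[-1,1]$ whose maximum is at most three times its minimum. The model consists of *shared modes* $h(y)$ and *pairs of modes* $q(y)(1+x)$, $q(y)(1-x)$, where $h$ and $q$ are profiles. List every mode eight times, and let $\widetilde F_n(x,y)$ be the sum of the logarithms of the $n$ largest entries.

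Let $L$ be a large integer. Until $L$ is fixed, constants are independent of it. The pairs have profiles
$$
q_0=1,\qquad q_j(y)=3^{-j}\big(2+(-1)^{j-1}y\big)\quad(j\ge1).
$$
The *initial modes* are the shared modes $1+2/L\pm(y-1)/L$, each taken $L^4$ times. Let $\Phi_0$ be the sum of their logarithms. Set $h_0=1$, $y_0=\lambda_0=1$, and $k_0=s_0=0$. Then $\Phi_0'(y_0)=0$.

The other shared modes are $h_0,h_1,h_2,\dots$, constructed in sweeps. At the start of sweep $j\ge1$, put
$$
K_j=-\Phi_{k_{j-1}}''(0),\qquad N_j=\lceil K_j^2/L\rceil,\qquad k_j=k_{j-1}+N_j .
$$
As $k$ runs from $k_{j-1}$ to $k_j$, let $y_k$ move from $(-1)^{j-1}$ to $(-1)^j$ in equal steps. Put $\lambda_k=q_j(y_k)$, which decreases from $3^{1-j}$ to $3^{-j}$. For $k_{j-1}<k\le k_j$, define
$$
h_k(y)=\lambda_k\big(1+s_k(y-y_k)\big),\qquad\Phi_k=\Phi_{k-1}+\log h_k+\frac2{N_j}\log q_j,
$$
where $s_k$ is determined by $\Phi_k'(y_k)=0$.

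**Lemma 4.2.** *For large $L$, all $h_k$ are profiles, and*
$$
K_j\asymp L(L+j),\qquad N_j\asymp L(L+j)^2,\qquad |s_k|\asymp\frac1{L+j}\quad(k_{j-1}<k\le k_j).
$$

*Proof.* For a profile $h$, the function $-(\log h)''$ varies by a factor of at most $9$. Also, $K_1\asymp L^2$.

Suppose inductively that the preceding $h_i$ are profiles and that
$$
K_1\le K_j\le-\Phi_{k-1}''(0)\le2K_j.
$$
Since $\Phi_{k-1}'(y_{k-1})=0$, we have $|\Phi_{k-1}'(y_k)|\asymp K_j/N_j$. The term containing $q_j$ has derivative $O(1/N_j)$. Thus
$$
|s_k|\asymp K_j/N_j\asymp L/K_j=O(1/L),
$$
and $h_k$ is a profile.

This step increases $-\Phi''(0)$ by an amount comparable to $s_k^2+1/N_j\asymp L/N_j$. The increase within the sweep is therefore at most $CL\le K_j$, which closes the induction. It also follows that $K_{j+1}-K_j\asymp L$, giving all three estimates. ∎

Put $n_{j,k}=8(2L^4+2j+k+1)$. Every $n\ge n_{1,0}$ admits indices with
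$$
j\ge1,\qquad k_{j-1}\le k\le k_j,\qquad0\le n-n_{j,k}\le15. \tag{4.1}
$$

**Lemma 4.3.** *Let $L$ be large. If (4.1) holds, then for $0\le x\le1/2$ and $|y|\le1$,*
$$
\widetilde F_n(x,y_k)\ge\widetilde F_n(0,y_k)+x/2-Cjx^2, \tag{4.2}
$$
$$
\widetilde F_n(0,y)\le\widetilde F_n(0,y_k)+C|y-y_k|-K_j|y-y_k|^2/20. \tag{4.3}
$$
*If $1\le n<n_{1,0}$, then for $|y|\le1$,*
$$
\widetilde F_n(1/100,y)\ge\widetilde F_n(0,y)+1/200. \tag{4.4}
$$

*Proof.* Since $|(\log q_j)'|\ge1/3$ for $j\ge1$, we have $|y_i-y_k|\le3|\log(\lambda_i/\lambda_k)|$. Also, $|(\log h_i)'|\le2|s_i|=O(1/L)$. Consequently, $\log(h_i(y_k)/\lambda_k)$ has the sign of $k-i$, and
$$
|\log(h_i(y_k)/\lambda_k)|\ge\tfrac12|\log(\lambda_i/\lambda_k)|. \tag{4.5}
$$
At $x=0$, the initial modes and the pairs before $j$ are at least $\lambda_k$ for every $y$. The pairs after $j$ are at most $\lambda_k$.

*Proof of (4.2).* The $n$ largest entries at $(0,y_k)$ can be chosen as follows. Take all copies of the initial modes, of the pairs $0,\dots,j-1$, and of $h_0,\dots,h_{k-1}$. Then take between $8$ and $23$ of the $24$ copies of
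$$
q_j(y)(1+x),\qquad h_k(y),\qquad q_j(y)(1-x),
$$
in that order. These three modes all equal $\lambda_k$ at $(0,y_k)$. The selection has more factors $1+x$ than factors $1-x$. Its logarithmic gain at $(x,y_k)$ is at least $\log(1+x)+8(j+1)\log(1-x^2)$, which proves (4.2).

*Proof of (4.3).* Let $S(y)=\sum_\ell\log^+(\ell(0,y)/\lambda_k)$, summed over the modes. Then
$$
\widetilde F_n(0,y)\le n\log\lambda_k+8S(y),
$$
with equality at $y_k$. Put $d=|y-y_k|$. The ordering above and (4.5) give
$$
S(y)-S(y_k)\le\Phi_k(y)-\Phi_k(y_k)+Cd+\sum_i\Big(2|s_i|d-\tfrac12|\log(\lambda_i/\lambda_k)|\Big)_+ .
$$
Here $Cd$ accounts for pair $j$, and the sum accounts for modes $h_i$ that cross $\lambda_k$.

Only sweep $j$ and its neighbors contribute to this sum. In these sweeps, consecutive values of $\log\lambda_i$ differ by at least $c/N_j$. By Lemma 4.2, the sum is at most
$$
C\Big(1+\frac{N_jd}{L+j}\Big)\frac d{L+j}\le Cd+CLd^2 .
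$$
Finally, $\Phi_k(y)-\Phi_k(y_k)\le-K_jd^2/18$ and $K_j\ge cL^2$. This proves (4.3).

*Proof of (4.4).* The initial modes, pair $0$, and $h_0$ form a pool of $n_{1,0}$ entries, all at least $1$ at $(0,y)$. Every entry of the model is at most $1+C/L$ there. Select $n$ largest entries, preferring $1+x$ to $1-x$ within each pair. Only pairs $0$ and $1$ can occur.

If the two factors occur equally often, make one exchange:

* If a copy of $q_0(1+x)$ is missing, insert it in place of an entry without a factor $1+x$.
* Otherwise all of pair $0$ is selected. Replace a copy of $q_0(1-x)$ by an unselected shared entry of the pool.

The exchange costs at most $C/L$ at $(0,y)$. The factors $1+x$ now outnumber the factors $1-x$, of which there are at most $16$. The gain at $(x,y)$ is at least $\log(1+x)+16\log(1-x^2)-C/L$. Take $x=1/100$. ∎

**Lemma 4.4.** *Fix a large $L$ and $0<\eta<1/4$. There is a $\sigma$-symmetric four-node system with a normal generator that satisfies Assumption 2.1 and $\mu_k(\overline W)\le C_L\exp(-c_Lk^{1/3})$, and has the following property. For every $n$, there is a smooth function $E_n$ such that, for $|x|\le1/2$ and $|y|\le1$,*
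$$
|\nabla E_n(x,y)|\le\eta,\qquad|F_n(p(x,y))-\widetilde F_n(x,y)-E_n(x,y)|\le\eta/n .
$$

*Proof.* The construction is given in Appendix A. ∎

*Proof of Theorem 4.1.* Take the system of Lemma 4.4. Suppose that (4.1) holds, and put $F^0=F_n(p(0,y_k))$. Maximizing the right side of (4.3), and choosing $x=c/j$ in (4.2), gives
$$
\max_yF_n(p(0,y))\le F^0+\frac C{Lj}+\frac{2\eta}n,\qquad
\max_xF_n(p(x,y_k))\ge F^0+\frac cj-\frac{2\eta}n .
$$
Since $n\ge j$, the second bound exceeds the first when $L$ is large and $\eta$ is small. Both choices are independent of $n$.

For $n<n_{1,0}$, (4.4) shows that $p(1/100,y)$ is strictly better than $p(0,y)$ when $\eta$ is small. Thus no fixed point of $\sigma$ is optimal at any order. By symmetry, there are always at least two maximizers. ∎

### 4.2. AECS with geometric decay

**Theorem 4.5.** *There is a four-node system with a bounded generator that satisfies Assumption 2.1 and $\mu_k(\overline W)\le Ce^{-ck}$, whose AECS is nonunique at every order $n\ge1$.*

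By Theorem 3.3, the same system has a unique VCS at infinitely many orders.

*Proof.* Let $\mathcal H$ have an orthonormal basis consisting of $z_{\nu,k}$, for $\nu\in\{0,1,2\}$ and $k\ge0$, together with $z_{3,0}$. Put $r=9/10$ and
$$
(d_{0,0},d_{1,0},d_{2,0},d_{3,0})=\tfrac1{19}(6,16,25,106),\qquad d_{\nu,k}=r^{2(k-1)+\nu}\quad(\nu\le2,\ k\ge1).
$$
For each $\nu$, we have $\sum_kd_{\nu,k}=106/19$. Hence the vectors
$$
e_i=\sum_{\nu,k}\chi_i^\nu\sqrt{d_{\nu,k}}\,z_{\nu,k}\qquad(i=1,\dots,4)
$$
are orthogonal and have equal norms. We omit their common normalization, which does not affect the scores.

Define
$$
Tz_{\nu,k}=\sqrt{d_{\nu,k+1}/d_{\nu,k}}\;z_{\nu,k+1}\quad(\nu\le2),\qquad Tz_{3,0}=0,
$$
and let $A=-\frac12(I+T)(I-T)^{-1}$. The spectral radius of $T$ is $r$, so $A$ is bounded and exponentially stable.

With $b_i=(I-T)e_i=\sum_\nu\chi_i^\nu\sqrt{d_{\nu,0}}\,z_{\nu,0}$, the Lyapunov equation for $W_i$ becomes $W_i-TW_iT^*=b_ib_i^*$. Thus $W_i=\sum_k(T^kb_i)(T^kb_i)^*$. It follows that $W(p)$ is block diagonal in $k$, with entries
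$$
\sqrt{d_{\nu,k}d_{\nu',k}}\;\sum_ip_i\chi_i^\nu\chi_i^{\nu'} .
$$
At the uniform vector $p^\circ$, it is diagonal with eigenvalues $d_{\nu,k}$. This proves infinite rank and geometric decay.

The maps $z_{\nu,k}\mapsto\chi_i^\nu z_{\nu,k}$ commute with $A$ and permute the nodes transitively. It therefore suffices to show that $p^\circ$ is never the only minimizer.

For $\nu\in\{0,1\}$, consider the path
$$
p_i^\nu(x)=\tfrac14(1+x\chi_i^\nu\chi_i^{\nu+1}).
$$
Along it, the Gramian is a direct sum of constants and blocks
$$
\begin{pmatrix}\alpha&x\sqrt{\alpha\gamma}\\x\sqrt{\alpha\gamma}&\gamma\end{pmatrix}.
$$
Two such blocks occupy level $k=0$. The others, which we label by $j$, have $(\alpha,\gamma)=(r^j,r^{j+1})$ for $j=\nu,\nu+2,\dots$.

The inverse of a block has trace $(\alpha^{-1}+\gamma^{-1})/(1-x^2)$. If $\alpha>\gamma$, the reciprocal of its larger eigenvalue is
$$
\frac1\alpha-\frac{\gamma}{\alpha(\alpha-\gamma)}x^2+O(x^4).
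$$

For $n\le2$, the leading eigenvectors at $p^\circ$ are among $z_{3,0}$ and $z_{2,0}$. The compression to their span is constant along $p^1(x)$. Hence $g_n(p^1(x))\le g_n(p^\circ)$, as required.

For $n\ge3$, we have $\mu_n(p^\circ)\le1$. Let $j\ge0$ be the largest integer with $r^j\ge\mu_n(p^\circ)$, and let $\nu\in\{0,1\}$ be its parity. Select $n$ largest eigenvalues at $p^\circ$, resolving ties so that the larger eigenvalue of block $j$ is included. Its smaller eigenvalue and all later blocks are excluded. Blocks $j-2,j-4,\dots,\nu$ are fully included.

Follow these eigenvalues along $p^\nu(x)$. The sum of their reciprocals bounds $g_n$ from above, so
$$
g_n(p^\nu(x))-g_n(p^\circ)\le x^2\Bigg[-\frac{r^{1-j}}{1-r}+\Big(1+\frac1r\Big)\sum_{l=1}^{(j-\nu)/2}r^{2l-j}+\sum_{\nu'=0}^3\frac1{d_{\nu',0}}\Bigg]+O(x^4).
$$
The first two terms in the bracket sum to $-r^{1-\nu}/(1-r)\le-9$. The last is less than $6$. Thus $p^\circ$ is not a minimizer. ∎

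## 5. Concluding remarks

For stable systems with finitely many nodes and a Gramian of infinite rank, the bound $\mu_k(\overline W)\le C\exp(-ck^\beta)$, with arbitrary constants, guarantees a unique VCS at some order exactly when $\beta>1/3$. In that range, the commutativity and rank assumptions of [6] can be dropped, provided the order is suitably selected. For AECS, neither analyticity nor geometric decay gives such a guarantee.

We have not determined what happens at intermediate rates such as $\exp(-k^{1/3}\log k)$, or whether the examples can be realized with two or three nodes. Theorem 3.3 measures the successful cutoffs and does not give the density of the successful orders.

## Appendix A. Proof of Lemma 4.4

*The system.* Write each mode as $\ell(p)=\sum_iw_ip_i$. For a shared mode $h$, take
$$
w=(h(1),h(1),h(-1),h(-1)).
$$
For $q(y)(1+x)$, take $w=(2q(1),0,2q(-1),0)$. For its partner, permute these weights by $\sigma$. These linear forms have the required values at $p(x,y)$.

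To each mode and each Hadamard row $\chi$, assign a plane with generator
$$
\begin{pmatrix}-\gamma/2&-\omega\\\omega&-\gamma/2\end{pmatrix}.
$$
The damping $\gamma\ge1$ depends only on the mode. The two planes belonging to one pair and one row $\chi$ share both $\gamma$ and $\omega$. Let $A$ be the direct sum of these blocks. It is normal, and $\|e^{tA}\|\le e^{-t/2}$.

Give $e_i$ the component $(\chi_i\sqrt{2\gamma w_i},0)$ in each plane. Orthogonality of the Hadamard columns gives
$$
\langle e_i,e_{i'}\rangle=8\delta_{ii'}\sum_\ell\gamma_\ell w_i(\ell).
$$
Initially take every $\gamma=1$. The sums converge by Lemma 4.2, and $\|e_1\|=\|e_2\|$, $\|e_3\|=\|e_4\|$. Pair $1$ contributes more to nodes $1,2$, whereas pair $2$ contributes more to nodes $3,4$. Increasing the damping of one of these pairs therefore makes all four norms equal. The subsequent common normalization adds only a constant to $F_n$, which we absorb in $E_n$.

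Each Hadamard row satisfies $\chi\circ\sigma=\pm\chi$. Exchanging partner planes and multiplying each plane by this sign defines an orthogonal operator that commutes with the semigroup and permutes the nodes by $\sigma$.

*The frequencies.* Enumerate the real coordinates by $\alpha=1,2,\dots$, listing those that share a frequency consecutively. Each mode corresponds to eight coordinates. Coordinate $\alpha$ of $e^{tA}e_i$ is $b_{i\alpha}\varphi_\alpha(t)$, where $b_{i\alpha}=\chi_i\sqrt{w_i}$ and $\varphi_\alpha$ is one of
$$
\sqrt{2\gamma}\,e^{-\gamma t/2}\cos\omega t,\qquad\sqrt{2\gamma}\,e^{-\gamma t/2}\sin\omega t .
$$
Thus
$$
W(p)=\sum_ip_i\operatorname{diag}(b_i)\,G\operatorname{diag}(b_i),\qquad\ell_\alpha(p)=\sum_ip_ib_{i\alpha}^2, \tag{A.1}
$$
where $G_{\alpha\alpha'}=\int_0^\infty\varphi_\alpha\varphi_{\alpha'}\,dt$. We replace the entries of $G$ between partner planes by zero. This preserves (A.1), because no node excites both planes.

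As a new frequency tends to infinity, its diagonal block of $G$ tends to the identity and its entries with earlier coordinates tend to zero. Hence, for any prescribed positive numbers $\eta_0,\eta_1,\dots$, the frequencies can be chosen successively so that
$$
\sum_{\max(\alpha,\alpha')>J}|G_{\alpha\alpha'}-\delta_{\alpha\alpha'}|\le\eta_J\qquad(J\ge0). \tag{A.2}
$$

Let $t_J$ be half the minimum of $\ell_1,\dots,\ell_J$ over the rectangle $|x|\le1/2$, $|y|\le1$, with $t_0=\infty$. Let $J(n)$ be the largest $J$ for which at most $n$ coordinates satisfy $\max\ell_\alpha\ge t_J$ on that rectangle. Then $J(n)\le n$ and $J(n)\to\infty$. Each value is thus taken only finitely often, so we may require
$$
\eta_0\le c\eta,\qquad\eta_{J(n)}\le c\eta/n^2\quad(n\ge1),
$$
with a small absolute constant $c$.

In particular, $I/2\preceq G\preceq2I$, so $\overline W$ has infinite rank. The modes of sweep $j$ have size $O(3^{-j})$, and there are $O_L(j^3)$ modes up to that sweep. The asserted decay follows from (A.1).

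*Comparison of the objectives.* Fix $n$, and put $J=J(n)$. Replace $G$ by $G_J\oplus I$, where $G_J$ is its leading $J\times J$ block. By (A.2),
$$
(1-2\eta_J)(G_J\oplus I)\preceq G\preceq(1+2\eta_J)(G_J\oplus I).
$$
This replacement changes $F_n$ by at most $4n\eta_J\le\eta/n$.

The resulting operator is $W_J(p)\oplus\operatorname{diag}(\ell_\alpha(p))_{\alpha>J}$, where
$$
W_J(p)\succeq\tfrac12\operatorname{diag}(\ell_\alpha(p))_{\alpha\le J}\succeq t_JI.
$$
By the definition of $J(n)$, this operator has at most $n$ eigenvalues greater than or equal to $t_J$. All $J$ eigenvalues of its first block are therefore among its $n$ largest. The same holds for the diagonal model. Consequently, the two objectives differ by exactly
$$
E_n=\log\det Z,\qquad Z_{\alpha\alpha'}=G_{\alpha\alpha'}\frac{\sum_ip_ib_{i\alpha}b_{i\alpha'}}{\sqrt{\ell_\alpha(p)\ell_{\alpha'}(p)}}\quad(\alpha,\alpha'\le J),
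$$
with $E_n=0$ if $J=0$.

On the rectangle, $b_{i\alpha}^2\le12\min\ell_\alpha$. The fractions above therefore have uniformly bounded gradients in $(x,y)$, and they equal one on the diagonal. Since $Z\succeq I/2$, the formula $\partial E_n=\operatorname{tr}(Z^{-1}\partial Z)$ gives
$$
|\nabla E_n|\le C\sum_{\alpha\ne\alpha'}|G_{\alpha\alpha'}|\le C\eta_0\le\eta .
$$
This completes the proof. ∎
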